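# Minimax Estimation of the Causal Effect on CVR When Click Probabilities Approach Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal post-click conversion rate (CVR) is the population mean of a ratio $\mu_2/\mu_1$ of conversion and click probabilities. Its existing theory requires $\mu_1$ to be bounded away from zero. We determine how far this requirement can be relaxed.

Suppose that treatment overlap holds, both regressions are $\beta$-Hölder, and $\mathbb P(\mu_1\le t)\lesssim t^\gamma$. Suppose also that $\mu_1$ is flat near its zeros, a condition that for $\beta\le2$ only excludes boundary effects. Let there be $d>\beta$ covariates, put $p=0$ for a binary treatment and $p=1$ for a continuous one, and let $D=d+p$. When the covariate and treatment densities are known, the minimax rate at a fixed treatment level is

$$
n^{-\frac{\beta}{2\beta+p}}+n^{-\frac{4\beta}{4\beta+d+2p}}+n^{-\frac{\gamma\beta}{\beta+D}}(\log n)^{-\frac{\gamma(\beta+2D)}{\beta+D}} .
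$$

The last term cannot be avoided even in a randomized experiment with $\mu_2$ known. When the densities are unknown, we determine the minimax exponent.

For a binary treatment and $\beta<d<2\beta$, root-$n$ estimation is possible exactly when $\gamma\ge(\beta+d)/(2\beta)$. This threshold exceeds one. Hence a finite-variance influence function and $n^{-1/4}$ nuisance rates do not suffice for root-$n$ estimation.

## 1. Introduction

A coupon or an advertisement acts in two stages: it may cause a click, and the click may lead to a purchase. Let $Y_1$ and $Y_2\le Y_1$ indicate these events. Dan, Li, Deng and Wang (2026) measure the effect of a treatment $A$ on the second stage through

$$
\psi_a=\mathbb E\left[\frac{\mu_2(X,a)}{\mu_1(X,a)}\right],\qquad \mu_k(x,a)=\mathbb E(Y_k\mid X=x,A=a).
$$

Their Theorem 4.2 gives a root-$n$ estimator when the nuisance estimators converge faster than $n^{-1/4}$. Their Theorem 5.1 gives a rate for continuous treatments. Both rest on their Assumption (iii), that $\mu_1\ge c>0$, and they observe that small click rates destabilize the correction term.

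We replace Assumption (iii) by the tail bound $\mathbb P\{\mu_1(X,a)\le t\}\lesssim t^\gamma$. For a binary treatment, the influence function has finite variance as soon as $\gamma>1$. An analyst who knew the click and treatment probabilities would then attain the root-$n$ rate by weighting. This suggests that the threshold is $\gamma=1$.

When there are more covariates than derivatives, the threshold is larger. The ratio $\mu_2/\mu_1$ is discontinuous at the tip of the cone $0\le\mu_2\le\mu_1$. Smoothness of the two regressions therefore does not prevent the conversion rate from oscillating among users who rarely click, and the data cannot resolve those oscillations.

Under the overlap, smoothness, flatness and tail conditions of Section 3, we make three contributions.

(1) For $\gamma<d/\beta$, we prove a lower bound given by the last term of the displayed rate. It holds when all nuisance functions except $\mu_1$ are known. Every estimator sequence incurs this error infinitely often at some fixed distribution.

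(2) We construct an estimator that matches the lower bounds, including the power of the logarithm, when the covariate and treatment densities are known. Without that knowledge it attains the minimax exponent. The only case left out is $\gamma=d/\beta\le1$.

(3) For a binary treatment and $\beta<d<2\beta$, we show that the conclusion of Theorem 4.2 of Dan et al. can be retained, with a modified estimator, for $\gamma\ge(\beta+d)/(2\beta)$ and for no smaller exponent.

## 2. Related Works

### 2.1 Doubly Robust Estimation under Weak Overlap

Khan and Tamer (2010) relate irregular rates to an infinite efficiency bound. Ma and Wang (2020) study trimmed weighting under a propensity tail condition. Dorn (2025) gives conditions for valid inference with clipped doubly robust estimators; his tail parameter is our $\gamma+1$. Mou et al. (2023) obtain optimal rates for outcome regressions in a kernel class, with a known behavior policy.

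The smoothness results in this literature restrict the outcome regression, which here would be $\mu_2/\mu_1$. Following Dan et al., we restrict $\mu_1$ and $\mu_2$. Our lower bound also applies when the efficiency bound is finite.

### 2.2 Nonsmooth Functionals

The duality between moment matching and polynomial approximation was developed for functional estimation by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao et al. (2015), and Wu and Yang (2016, 2019). Zeng et al. (2024) use it for treatment effects with discrete covariates.

The closest work is that of Han, Jiao, Weissman and Wu (2020) on entropy. Over Hölder balls with $\beta\le2$, the nonparametric terms of their upper and lower bounds are

$$
(n\log n)^{-\beta/(\beta+d)}\qquad\text{and}\qquad n^{-\beta/(\beta+d)}(\log n)^{-(\beta+2d)/(\beta+d)} .
$$

Jiao, Gao and Han (2018) conjectured that the first is sharp. Our lower bound follows the same moment-matching strategy, and we borrow the use of a pilot estimate to select a polynomial. The estimator of Han et al. works at one bandwidth. Ours combines many, and for the CVR functional it attains the analogue of the *second* expression. We make no claim about entropy.

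### 2.3 Smooth Functionals and Multilevel Estimators

The exponent $4\beta/(4\beta+d)$ is classical for smooth integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Truncated products of estimators at several resolutions appear in Kerkyacharian and Picard (1996), Tchetgen et al. (2008), and Robins et al. (2008). Bonvini and Kennedy (2022) develop higher-order estimators for continuous treatments, and Newey and Robins (2018) estimate separate factors on separate folds.

Our truncation is a sparse grid (Smolyak, 1963), as in multi-index Monte Carlo (Haji-Ali et al., 2016). We apply it to products with order $\log n$ factors. The effect of a rough design on minimax rates is studied in a related problem by Hou and Li (2026).

**Research gap:** We know of no earlier minimax rate for the CVR functional when click probabilities approach zero.

## 3. Problem Formulation and Notations

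**Notation.** Constants $C,c>0$, and those in $\lesssim$ and $\asymp$, depend only on $\beta,\gamma,d,L$ and $a$. The sample size $n$ is large. We use the maximum norm on points. For a multi-index $i$, we write $|i|$ for the sum of its coordinates and $i_I$ for its restriction to a set $I$.

We observe $n$ independent copies of $(X,A,Y_1,Y_2)$. Here $X\in[0,1]^d$, and the outcomes are binary with $Y_2\le Y_1$. There are two cases.

- If $p=1$, then $A\in[0,1]$, the target is $a\in(0,1)$, and $W=(X,A)$.
- If $p=0$, then $A\in\{0,1\}$ and $W=X$. The regressions refer to arm $a$, and we count a unit as falling in a set only if $A=a$.

Thus $\mu_1,\mu_2$ are functions on $[0,1]^D$, where $D=d+p$. We abbreviate $\mu_k(x,a)$ to $\mu_k(x)$ and put $q=\mu_2/\mu_1$, with $0/0=0$. The target is $\psi_a=\mathbb E\,q(X)$, which is causal under unconfoundedness. The *design* consists of the covariate density $f$ and the treatment density or probability $\pi$.

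The class $\mathcal P(\beta,\gamma,L)$ is defined by four conditions.

**(A1) Overlap.** Both $f$ and $\pi$ take values in $[1/L,L]$.

**(A2) Smoothness.** The derivatives of $\mu_1,\mu_2$ up to order $\lceil\beta\rceil-1$ are bounded by $L$. Those of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**(A3) Flatness.** For all $w,w'$, we have $\mu_1(w')\le L\{\mu_1(w)+\|w-w'\|^\beta\}$.

**(A4) Click tail.** For all $t>0$, we have $\mathbb P\{\mu_1(X,a)\le t\}\le Lt^\gamma$.

Throughout, $L\ge L_0(\beta,\gamma,d)$ is a sufficiently large constant.

After enlarging $L$, conditions (A3) and (A4) both follow from $\mu_1\ge c$. Condition (A3) also follows from (A2) when $\beta\le1$. For $1<\beta\le2$, it follows if $\mu_1$ extends to a nonnegative Hölder function on $\mathbb R^D$: adding the Taylor expansions at $w\pm h$ gives $\mu_1(w+h)\le2\mu_1(w)+C\|h\|^\beta$. For $\beta>2$ it is a real restriction, of the kind studied by Ray and Schmidt-Hieber (2017).

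Let $\mathcal R_n^{\rm un}$ be the minimax root mean squared error for $\psi_a$ over this class. Let $\mathcal R_n^{\rm kn}$ be the same risk when estimators are also given the design. Define

$$
M=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{\beta+D}},\qquad
\tau_n=\frac{M}{\log^2n}=n^{-\frac{\beta}{\beta+D}}(\log n)^{-\frac{\beta+2D}{\beta+D}},
$$

$$
\delta_n=n^{-\frac{\beta}{2\beta+p}}+n^{-\frac{4\beta}{4\beta+d+2p}},\qquad
\rho_n=\Big(\frac{\log^3n}{n}\Big)^{\beta/D}.
$$

## 4. Limits of Estimation

### 4.1 The Influence Function and Its Variance

For $p=0$, the influence function derived by Dan et al. simplifies to

$$
\phi_a=\frac{\mathbf 1\{A=a\}(Y_2-qY_1)}{\pi\mu_1}+q-\psi_a .
$$

Its variance is at most $1+L\,\mathbb E[1/\mu_1(X)]$. This is bounded uniformly over the class when $\gamma>1$.

The variance does not reflect the cost of learning $\mu_1$ where it is small. On a cube of side $M^{1/\beta}$, smoothness allows $\mu_1$ to vary by order $M$. If $\mu_1\lesssim M$ there, the cube contains $O(\log n)$ clicks. The data then depend on only $O(\log n)$ moments of a prior on the click probability. Polynomials of that degree on $[0,M]$ cannot resolve features near zero of width much less than $M/\log^2n=\tau_n$. By (A4), a fraction $\tau_n^\gamma$ of the population may lie in that range.

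### 4.2 The New Lower Bound

**Theorem 4.1.** Suppose $\gamma<d/\beta$. Let $\mathcal P_0\subset\mathcal P(\beta,\gamma,L)$ consist of the distributions under which $X$ and $A$ are independent and uniform, and

$$
\mu_2=\mu^0,\qquad \mu^0(x):=\frac1{2d}\sum_{s=1}^d x_s^{d/\gamma}.
$$

There is $c>0$ such that every estimator sequence satisfies

$$
\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P_0}\mathbb P\{|\hat\psi_n-\psi_a|\ge c\tau_n^\gamma\}\ge\tfrac12 .
$$

Moreover, for every estimator sequence there is a single $\mathbb P\in\mathcal P_0$, not depending on $n$, for which

$$
\limsup_{n\to\infty}\mathbb P\{|\hat\psi_n-\psi_a|\ge c\tau_n^\gamma\}\ge\tfrac12 .
$$

The remaining lower bounds do not involve small click probabilities. They use standard constructions, and we prove them to complete the rate.

**Proposition 4.2.** For all $\beta,\gamma>0$, we have $\mathcal R_n^{\rm kn}\gtrsim\delta_n$. For every $\eta>0$, there is $c_\eta>0$ such that $\mathcal R_n^{\rm un}\ge c_\eta n^{-\beta/D-\eta}$.

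## 5. An Optimal Estimator Based on Multilevel Polynomials

The estimator sorts users into layers by click probability and replaces division by a polynomial within each layer. It then estimates each monomial using several resolutions.

Put $J=6(\lceil\gamma\rceil+1)$ and $r=\lfloor c_0\log n\rfloor$. The constants $c_0,C_0,C_2$ below are fixed in the Appendix. Split the sample into four quarters:

- The first supplies a pilot estimate.
- The second supplies the empirical law $\nu$ of $X$. If the design is known, $\nu$ is instead the true law.
- The third is divided into $Jr$ equal folds.
- The fourth is divided into $J$ equal folds.

**Local polynomials.** Let $S_j(x)$ be the dyadic cube of side $2^{-j}$ in $[0,1]^D$ containing $(x,a)$, or containing $x$ if $p=0$. On a fold of size $N$, define

$$
\hat\mu_{k,j}(x)=\sum_v\omega_{v,j}(x)Y_{kv},
$$

where $v$ runs over the units of the fold.

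If the design is unknown, the weights come from least-squares fitting of a polynomial of degree $\lceil\beta\rceil-1$ on $S_j(x)$. We use only levels $j\le j_*$, where $j_*$ is the largest integer with $2^{j_*D}\le n/\log^3n$.

If the design is known, let $\Pi_j$ be the Lebesgue projection kernel onto these piecewise polynomials. Set $\omega_{v,j}(x)=\Pi_j((x,a),W_v)/\{N(f\pi)(W_v)\}$ and $j_*=\infty$. For $p=0$, units in the other arm receive weight zero.

Write $j(t)$ for the smallest $j\ge0$ with $2^{-j\beta}\le t$.

**Layers.** Let $\check\mu=\hat\mu_{1,j(M)}$ be computed on the first quarter, and put $t_1=C_0M$. Let $t(x)$ be the smallest element of $\{t_1,2t_1,4t_1,\dots\}$ that is at least $4\check\mu(x)$. Set

$$
\mathcal X_t=\{x:t(x)=t\},\qquad m_t=\nu(\mathcal X_t).
$$

Discard layers with $m_t=0$ or $t>24$. A layer is *low* if $t\le M\log n$, and *high* otherwise.

**Polynomials.** With $T_r$ the Chebyshev polynomial, let $F_r(u)=\{1-T_r(1-2u)\}/(2r^2u)$. For $x\in\mathcal X_t$, put

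$$
P_x(u)=\begin{cases}F_r(u)^J&\text{in a low layer},\\ \{1-tu/\check\mu(x)\}^J&\text{in a high layer}.\end{cases}
$$

Both equal one at zero, so we may write $P_x(u)=1-\sum_{k\ge1}c_k(x)u^k$. Then

$$
\int_{\mathcal X_t}q\,\{1-P_x(\mu_1/t)\}\,d\nu=\sum_kU_{t,k},\qquad
U_{t,k}=\int_{\mathcal X_t}c_k\,\frac{\mu_2}{t}\Big(\frac{\mu_1}{t}\Big)^{k-1}d\nu. \tag{1}
$$

**Multilevel products.** To estimate $U_{t,k}$, use $k$ folds from the third quarter for a low layer, or from the fourth for a high layer. Let $N$ be their common size. Use the outcome $Y_2$ in fold $s=1$ and $Y_1$ in the others. In fold $s$, define

$$
\hat\Delta_{s,0}=\frac{\hat\mu_{\cdot,j(t)}}{t},\qquad
\hat\Delta_{s,i}=\frac{\hat\mu_{\cdot,j(t)+i}-\hat\mu_{\cdot,j(t)+i-1}}{t}\quad(i\ge1).
$$

For a finite set $\mathcal K\subset\mathbb N_0^k$, put

$$
\hat U_{t,k}=\sum_{i\in\mathcal K}\int_{\mathcal X_t}c_k\prod_{s=1}^k\hat\Delta_{s,i_s}\,d\nu .
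$$

To choose $\mathcal K$, define for each nonempty $I\subset\{1,\dots,k\}$

$$
N_t=Nt^{1+D/\beta},\qquad G_t=m_tt^{-d/\beta},\qquad
\Lambda_I(i)=\frac{2^{(D+2\beta)|i_I|-d\max i_I}}{G_tN_t^{|I|}} .
$$

In a low layer, take $\mathcal K=\{i:|i|\le C_2r\}$. In a high layer, take

$$
\mathcal K=\{i:\ \Lambda_I(i)\le1\text{ for all }I,\ \ j(t)+\max i\le j_*\}.
$$

The estimator $\hat\psi_a^{\rm ml}$ is $\sum_{t,k}\hat U_{t,k}$, clipped to $[0,1]$. Set it to zero if a least-squares fit is singular.

For the analysis, condition on the first quarter and, if the design is unknown, on all covariates and treatments. Write $\mathbb E'$ for this conditional expectation and $\|\cdot\|'$ for the conditional $L^2$ norm. Lemma A.1 supplies an event $\mathcal E$ of probability $1-O(n^{-2})$.

**Lemma 5.1.** On $\mathcal E$, suppose that $\mathcal K$ uses no level above $j_*$. With $\bar c=\sup_{\mathcal X_t}|c_k|$ and $C$ independent of $k$,

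$$
\|\hat U_{t,k}-U_{t,k}\|'\le\bar c\,C^km_t\Big\{\sum_{i\notin\mathcal K}2^{-\beta|i|}+\sum_{i\in\mathcal K}\sum_{I\ne\emptyset}2^{-\beta|i|}\Lambda_I(i)^{1/2}\Big\}.
$$

In a low layer, a retained product has order $\log n$ factors, but its levels of refinement sum to only $O(\log n)$. Its variance is inflated by a small power of $n$, which we can afford. The discarded products have polynomially small total size. Smoothing therefore costs nothing at the scale $\tau_n^\gamma$.

**Theorem 5.2.** Assume (A1)–(A4), and exclude the case $\gamma=d/\beta\le1$. Put

$$
e_n=\begin{cases}\delta_n+\tau_n^\gamma,&\gamma<d/\beta,\\ \delta_n,&\gamma\ge d/\beta.\end{cases}
$$

Then, for every $\eta>0$,

$$
\mathcal R_n^{\rm kn}\asymp e_n,\qquad
c_\eta\,(e_n+n^{-\beta/D-\eta})\le\mathcal R_n^{\rm un}\lesssim e_n+\rho_n .
$$

In particular, $\mathcal R_n^{\rm un}\asymp e_n$ if $d<2\beta$ or $\gamma<1+\beta/D$.

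When $d>\beta$, define

$$
\gamma^\star=(\beta+D)\min\Big\{\frac1{2\beta+p},\ \frac4{4\beta+d+2p}\Big\}.
$$

Then $1<\gamma^\star<d/\beta$, and $\tau_n^\gamma\lesssim\delta_n$ exactly when $\gamma\ge\gamma^\star$. Hence $e_n\asymp\delta_n+\tau_n^\gamma$ for every $\gamma>0$, which is the rate in the abstract.

**Corollary 5.3.** Assume (A1)–(A4), with $p=0$ and $\beta<d<2\beta$, so that $\gamma^\star=(\beta+d)/(2\beta)$.

(a) Suppose $\gamma\ge\gamma^\star$. Suppose that estimators of $\pi,\mu_1,\mu_2$ have $L^2$ errors $O_{\mathbb P}(\varepsilon_nn^{-1/4})$ for a given sequence $\varepsilon_n\to0$. Then there is an estimator satisfying

$$
\hat\psi_a-\psi_a=\mathbb P_n\phi_a+o_{\mathbb P}(n^{-1/2}).
$$

(b) Suppose $1<\gamma<\gamma^\star$. Throughout $\mathcal P_0$, the influence function has bounded variance and all three nuisance functions are estimable at rate $o_{\mathbb P}(n^{-1/4})$. Nevertheless, every estimator sequence fails to be root-$n$ consistent at some fixed member of $\mathcal P_0$.

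## 6. Examples

Dan et al. assume bounded second derivatives in their Theorem 5.1, which corresponds to $\beta=2$. The table gives our known-design rates at that smoothness, omitting the logarithm in the click term.

| Treatment | $d$ | Rate when $\mu_1\ge c$ | Click term | Threshold $\gamma^\star$ |
|---|---|---|---|---|
| Binary | 3 | $n^{-1/2}$ | $n^{-2\gamma/5}$ | $5/4$ |
| Continuous | 3 | $n^{-2/5}$ | $n^{-\gamma/3}$ | $6/5$ |
| Continuous | 8 | $n^{-2/5}$ | $n^{-2\gamma/11}$ | $11/5$ |
| Binary | 12 | $n^{-2/5}$ | $n^{-\gamma/7}$ | $14/5$ |

The first two rows also hold for an unknown design. In the first row with $\gamma=1.1$, the regressions are estimable at rate $n^{-2/7}$ and the influence function has finite variance. The best rate for $\psi_a$ is nevertheless $n^{-0.44}$, up to a logarithmic factor.

## 7. Conclusion

Under smoothness and flatness, the lower bound on click probabilities can be replaced by a tail condition. For $d>\beta$ and a known design, the replacement costs nothing in rate precisely when $\gamma\ge\gamma^\star$. Below that threshold, the minimax rate is $\tau_n^\gamma$.

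We have not determined the rate without (A3), or at the endpoint $\gamma=d/\beta\le1$. A factor $n^{o(1)}$ remains undetermined when the unknown-design term dominates. The estimator uses the parameters of the class, and we have not studied its numerical performance.

## 8. Impact Statement

These results describe the worst-case accuracy of conversion estimates for populations that include users who seldom click. For such populations, checking nuisance accuracy and the variance of the influence function is not enough to justify a root-$n$ error bar.

## A. Appendix

### A.1 Proof of Theorem 4.1

We use two classical facts.

- *Markov's inequality.* A polynomial $H$ of degree at most $r$ on $[0,1]$ satisfies $\|H'\|_\infty\le2r^2\|H\|_\infty$.
- *Moment duality.* Let $E_r(\Phi)$ be the best uniform approximation error of a continuous $\Phi$ on $[0,1]$ by such polynomials. There are probability measures $\lambda_0,\lambda_1$ on $[0,1]$ with equal moments up to order $r$ and $\int\Phi\,d(\lambda_1-\lambda_0)=2E_r(\Phi)$. This follows from the Hahn–Banach theorem; see Lepski et al. (1999).

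Let $\zeta(y)=\exp\{-1/(y(1-y))\}$ on $(0,1)$, extended by zero, and let $\varphi(w)=\prod_{s\le D}\zeta(w_s)$. For a cube $Q\subset[0,1]^d$ of side $\ell$, put $\tilde Q=Q\times[a-\ell/2,a+\ell/2]$ if $p=1$, and $\tilde Q=Q$ if $p=0$. Let $\varphi_Q$ be $\varphi$ rescaled to $\tilde Q$. Write $\bar\varphi(y)$ for $\varphi(y,1/2)$ if $p=1$, and for $\varphi(y)$ if $p=0$. When $p=0$, the other arm has a fixed law.

**Step 1: admissible regressions.** Take small cubes with disjoint interiors and sides $\ell_Q$, either finitely many or a sequence with sides tending to zero. Put

$$
\mu_2=\mu^0,\qquad \mu_1=\mu^0+h,\qquad h=\sum_Q\ell_Q^\beta U_Q\varphi_Q,\quad U_Q\in[0,1].
$$

Then $0\le\mu_2\le\mu_1\le1$.

Condition (A2) holds because $d/\gamma>\beta$ and the bumps have disjoint supports and uniformly bounded Hölder norms. The functions $x_s^{d/(\gamma\beta)}$ and $h^{1/\beta}$ are uniformly Lipschitz. Their $\beta$th powers therefore satisfy (A3), and so does $\mu_1$. Finally,

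$$
\mathbb P(\mu_1\le t)\le\mathbb P(\mu^0\le t)\le(2dt)^\gamma .
$$

All these distributions belong to $\mathcal P_0$ when $L\ge L_0$.

**Step 2: priors.** In this proof, set

$$
r=\lceil e^2\log n\rceil,\quad \kappa=\int\frac{\bar\varphi}{1+\bar\varphi},\quad u_0=\frac{\kappa}{8r^2},\quad \ell=M^{1/\beta},\quad R=(2Mu_0)^{\gamma/d}.
$$

On the block $B_n=[R/2,R]^d$ we have $0<\mu^0\le Mu_0$. Pack $B_n$ with $K\asymp(R/\ell)^d$ cubes of side $\ell$. Then $K\ell^d\asymp\tau_n^\gamma$, and $K\to\infty$ because $\gamma<d/\beta$.

The contribution of $Q$ to $\psi_a$ is $\ell^d\Phi_Q(U_Q)$, where

$$
\Phi_Q(u)=\ell^{-d}\int_Q\frac{\mu^0(x)}{\mu^0(x)+Mu\,\varphi_Q(x,a)}\,dx\in[0,1].
$$

We have $\Phi_Q(0)=1$ and $\Phi_Q(u_0)\le1-\kappa$. The best approximating polynomial has norm at most two, so Markov's inequality gives

$$
\kappa\le2E_r(\Phi_Q)+4r^2u_0=2E_r(\Phi_Q)+\kappa/2 .
$$

Moment duality supplies $\lambda_{Q,0},\lambda_{Q,1}$ with $r$ matching moments whose means of $\Phi_Q$ differ by at least $\kappa/2$.

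Under hypothesis $b\in\{0,1\}$, draw the $U_Q\sim\lambda_{Q,b}$ independently. The two prior means of $\psi_a$ differ by at least $\kappa K\ell^d/2\asymp\tau_n^\gamma$. Each prior standard deviation is at most $\ell^d\sqrt K=o(\tau_n^\gamma)$.

**Step 3: indistinguishability.** Generate the outcome of a unit in $\tilde Q$ using an independent uniform variable $V$:

- If $V\le\mu^0(X)$, the outcome is $(1,1)$.
- If $V>1-M$, call the unit *active*. Its outcome is $(1,0)$ with probability $U_Q\varphi_Q(W)$, and $(0,0)$ otherwise.
- In the remaining case, the outcome is $(0,0)$.

This produces the required regressions. Reveal every $(X,A,V)$, whose law does not depend on $b$.

Given these variables, the likelihood for cube $Q$ is a polynomial in $U_Q$. Its degree is at most the number of active units in that cube. The two conditional mixture laws therefore coincide unless some cube has more than $r$ active units.

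Each count is binomial with mean at most $nM\ell^D=\log n$, and $K\le n$. The total variation distance is consequently at most

$$
n\,(e\log n/r)^r\le n^{-6}.
$$

Give $b$ a uniform prior. Every test of $b$ has error probability at least $1/2-o(1)$. By Step 2 and Chebyshev's inequality, an estimate within $c\tau_n^\gamma$ of $\psi_a$ identifies $b$, apart from an event of probability $o(1)$, if $c$ is small. Hence the Bayes probability of an error of at least $c\tau_n^\gamma$ is at least $1/2-o(1)$. This proves the first assertion. The bound is uniform over the values of $h$ outside $B_n$.

**Step 4: a fixed distribution.** Choose $n_1<n_2<\cdots$ so that the blocks $B_{n_k}$ are disjoint. Use the preceding prior independently on each block. By Step 1, every resulting distribution lies in $\mathcal P_0$.

Conditioning on all blocks except the $k$th and applying Step 3 gives

$$
\mathbb E_{\rm prior}\,\mathbb P\{|\hat\psi_{n_k}-\psi_a|\ge c\tau_{n_k}^\gamma\}\ge\tfrac12-o(1).
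$$

By the reverse Fatou lemma, the prior mean of the upper limit of these probabilities is at least $1/2$. Some fixed distribution therefore has upper limit at least $1/2$. ∎

### A.2 Proof of Proposition 4.2

Each part uses the testing argument of A.1, Step 3. It suffices to separate the targets and keep the total variation distance below $1/2$.

For the first two parts, take the uniform design, $\mu_2=1/4$ and $\mu_1=1/2+h$, with $|h|\le1/4$. Conditions (A3) and (A4) hold for large $L$. The single-observation likelihood ratios for $h$ and $h'$, relative to $h=0$, have inner product $1+6\,\mathbb E[hh']$.

**First term of $\delta_n$.** If $p=0$, take $h=cn^{-1/2}$. If $p=1$, take

$$
h(x,a')=c\ell^\beta\zeta\{1/2+(a'-a)/\ell\},\qquad \ell=n^{-1/(2\beta+1)}.
$$

In both cases $n\mathbb Eh^2\le c^2$, so the $\chi^2$ divergence from $h=0$ is small. The target changes by order $n^{-\beta/(2\beta+p)}$.

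**Second term of $\delta_n$.** Tile $[0,1]^d$ with cubes of side $\ell\asymp n^{-2/(4\beta+d+2p)}$. Let $\chi_Q$ be $\partial_1\varphi$ rescaled to $\tilde Q$, and take

$$
h=c\ell^\beta\sum_Q\sigma_Q\chi_Q
$$

with independent uniform signs $\sigma_Q$. We have $\int h(x,a)\,dx=0$ and

$$
\frac1{1/2+h}=2-4h+\frac{4h^2}{1/2+h}.
$$

For every choice of signs, the target therefore exceeds $1/2$ by at least a constant times $\ell^{2\beta}$.

For some $b\le Cc^2\ell^{2\beta+D}$, the mixture satisfies

$$
1+\chi^2=\mathbb E\Big(1+b\sum_Q\sigma_Q\sigma'_Q\Big)^n\le\exp(n^2b^2\ell^{-d}/2)\le\exp(Cc^4).
$$

Taking $c$ small proves $\mathcal R_n^{\rm kn}\gtrsim\delta_n$.

**Unknown design.** Fix an integer $r\ge1$ and distinct points $u_0,\dots,u_r\in[1/4,3/4]$. Lagrange interpolation gives weights with $\sum_i\lambda_iH(u_i)=H(0)$ for every polynomial $H$ of degree at most $r$.

Tile $[0,1]^d$ with cubes of side $\ell$. Independently for each cube, draw $(U_Q,V_Q)=(u_i,\operatorname{sign}\lambda_i)$ with probability $|\lambda_i|/\|\lambda\|_1$. Then

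$$
\mathbb EV_Q=1/\|\lambda\|_1>0,\qquad \mathbb E[V_QU_Q^k]=0\quad(1\le k\le r).
$$

Let $X$ be uniform and $\mu_1=1/2$. Under the two hypotheses, set $\mu_2=1/4\pm c\ell^\beta\sum_QV_Q\varphi_Q$.

If $p=0$, set $\pi(a\mid x)=U_Q$ on $Q$, and let group $Q$ consist of all units with $X\in Q$. If $p=1$, let $I$ be the interval of length $\ell$ centered at $a$, and let $I'$ be an adjacent interval of the same length. For $x\in Q$, set the treatment density to $2U_Q$ on $I$, to $2(1-U_Q)$ on $I'$, and to one elsewhere. Group $Q$ then consists of the units with $X\in Q$ and $A\in I\cup I'$.

Group membership has a parameter-free law, with probability at most $2\ell^D$ for each group. Units outside the groups carry no information. Within a group, each likelihood factor has the form $U_Q(v\pm V_Qv')$ or $(1-U_Q)v$, where $v,v'$ depend only on the observation.

For at most $r$ units, the part of the likelihood that depends on the hypothesis is $V_Q$ times a polynomial in $U_Q$. That polynomial has degree at most $r$ and no constant term, so the prior mean of this part is zero. The total variation distance is thus at most $\ell^{-d}(2n\ell^D)^{r+1}$.

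This is below $1/2$ when $\ell$ is a small multiple of $n^{-(r+1)/((r+1)D-d)}$. The two targets concentrate at values separated by a constant, depending on $r$, times $\ell^\beta$. Taking $r$ large proves the claim. ∎

### A.3 Properties of the Local Polynomials

**Lemma A.1.** For a suitable $C_0$, there is an event $\mathcal E$ of probability $1-O(n^{-2})$, determined by the conditioning variables, on which the following hold. In (a) and (b), the fold is from the third or fourth quarter and $j\le j_*$.

(a) $|\mathbb E'\hat\mu_{k,j}(x)-\mu_k(x)|\le C2^{-j\beta}$ for all $x$.

(b) Suppose $j\ge j(t)$. If $\mu_1(x)\le t$, then $\operatorname{Var}'\hat\mu_{k,j}(x)\le Ct2^{jD}/N$. If $H$ vanishes outside $\{\mu_1\le t\}$, then

$$
\operatorname{Var}'\int H\hat\mu_{k,j}\,d\nu\le\frac{Ct2^{jp}}{N}\int H^2\,d\nu .
$$

(c) For all $x$, we have $|\check\mu-\mu_1|\le C_1\sqrt{M(M+\mu_1)}$ and $\mu_1(x)\le t(x)$. If $t(x)>t_1$, then also $\mu_1(x)\ge t(x)/24$ and $\check\mu(x)\ge t(x)/8$.

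(d) If $\gamma<d/\beta$, then $\nu\{\mu_1\le t\}\le Ct^\gamma$ for all $t\ge\tau_n$.

The constants do not depend on $c_0\le1/(8J)$.

*Proof.* We first establish, for $j\le j_*$,

$$
|\omega_{v,j}(x)|\le\frac{C2^{jD}}N\mathbf 1\{W_v\in S_j(x)\},\qquad \nu(Q)\le C2^{-jd}, \tag{2}
$$

where $Q$ is any dyadic cube of side $2^{-j}$ in $[0,1]^d$. For a known design, this is immediate from (A1).

For an unknown design, equivalence of norms gives a constant $j_\circ$ with the following property. Every polynomial of degree $\lceil\beta\rceil-1$ on the unit cube has absolute value at least half its supremum on some dyadic subcube of level $j_\circ$.

Each fold has $N\ge n/\log n$. Every cube of level at most $j_*+j_\circ$ therefore has expected count at least $c\log^2n$. By Chernoff's inequality, all these counts, and the counts defining $\nu(Q)$, are within a factor two of their means with probability $1-O(n^{-2})$. The Gram matrices, rescaled to the unit cube and multiplied by $2^{jD}/N$, then have eigenvalues bounded below. This gives (2).

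(a) The estimators reproduce polynomials in conditional expectation, and $\sum_v\mathbb E'|\omega_{v,j}|\le C$. Subtract the Taylor polynomial at the evaluation point. The same argument applies to the pilot before conditioning on its outcomes.

(b) By (A3), $\mu_2\le\mu_1\le Ct$ on every cell $S_j(x)$ with $\mu_1(x)\le t$. Such a cell has at most $CN2^{-jD}t$ expected clicks. Together with (2), this proves the pointwise bound.

For a unit in the cell above $Q$, Cauchy–Schwarz gives

$$
\Big(\int H\omega_{v,j}\,d\nu\Big)^2\le C\,\frac{2^{2jD}}{N^2}\,2^{-jd}\int_QH^2\,d\nu .
$$

Multiply by the expected number of clicks and sum over $Q$. Independence of the units gives the integrated bound.

(c) On each cell, the pilot has boundedly many polynomial coefficients. Each is a sum of independent terms bounded by $C2^{j(M)D}/n\le CM/\log n$. By (A3), their total variance is at most $C(M/\log n)(M+\inf\mu_1)$, where the infimum is over the cell. Bernstein's inequality, a union bound over at most $n$ cells, and the bias bound give the first assertion.

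Take $C_0=4(1+C_1^2)$. The first assertion then implies $|\check\mu-\mu_1|\le\mu_1/2+t_1/8$. Hence

$$
\mu_1\le2\check\mu+t_1/4\le t(x).
$$

If $t(x)>t_1$, minimality gives $\check\mu>t(x)/8$, and $t_1\le t(x)/2$. It follows that $\mu_1\ge\frac23(\check\mu-t_1/8)\ge t(x)/24$.

(d) Since $\gamma<d/\beta$, the quantity $n\tau_n^\gamma$ grows as a power of $n$. Apply Bernstein's inequality and (A4) at the points $2^l\tau_n$, and use monotonicity. ∎

### A.4 Proof of Lemma 5.1

Put $\Delta_{s,i}=\mathbb E'\hat\Delta_{s,i}$ for the available levels. If $j_*<\infty$, define the next increment to be $(\mu_\cdot-\mathbb E'\hat\mu_{\cdot,j_*})/t$, and set all later increments to zero. Lemma A.1 and $2^{-j(t)\beta}\asymp t$ give, on $\mathcal X_t$,

$$
|\Delta_{s,i}|\le C2^{-\beta i},\qquad \sum_{i\ge0}\Delta_{s,i}=\mu_\cdot/t .
$$

The folds are conditionally independent. Expanding the product in (1) therefore bounds the bias by $\bar c\,C^km_t\sum_{i\notin\mathcal K}2^{-\beta|i|}$.

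Let $\xi_{s,i}=\hat\Delta_{s,i}-\Delta_{s,i}$. The centered estimator is the sum, over $i\in\mathcal K$ and nonempty $I$, of

$$
Z_{i,I}=\int_{\mathcal X_t}c_k\prod_{s\in I}\xi_{s,i_s}\prod_{s\notin I}\Delta_{s,i_s}\,d\nu .
$$

For $H$ supported on $\mathcal X_t$, Lemma A.1(b) gives

$$
\mathbb E'\xi_{s,i}(x)^2\le\frac{C2^{Di}}{N_t},\qquad
\mathbb E'\Big(\int H\xi_{s,i}\,d\nu\Big)^2\le\frac{C2^{Di}}{N_t}\,t^{d/\beta}2^{-di}\int H^2\,d\nu .
$$

Choose the member of $I$ with the largest index $i_s$. Apply the second bound to its fold, conditionally on the other folds, and apply the first bound to the remaining members of $I$. This yields

$$
\begin{aligned}
\mathbb E'Z_{i,I}^2
&\le\bar c^2C^k\,m_t\,t^{d/\beta}\,2^{-d\max i_I}\prod_{s\in I}\frac{2^{Di_s}}{N_t}\prod_{s\notin I}2^{-2\beta i_s}\\
&=\bar c^2C^k\,m_t^2\,2^{-2\beta|i|}\Lambda_I(i).
\end{aligned} \tag{3}
$$

The triangle inequality finishes the proof. ∎

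### A.5 Proof of Theorem 5.2

The lower bounds follow from Theorem 4.1 and Proposition 4.2. For the upper bounds, work on $\mathcal E$. Its complement contributes $O(n^{-1})$ to the risk because the estimator is clipped. The error $\int q\,d\nu-\psi_a$ has $L^2$ norm $O(n^{-1/2})$. Throughout this proof, read $\rho_n$ as zero when the design is known.

First suppose $\gamma<d/\beta$. By Lemma A.1, $m_t\le Ct^\gamma$.

**Step 1: polynomial approximation.** Writing $u=\sin^2\vartheta$ gives $F_r(u)=\sin^2(r\vartheta)/(r^2\sin^2\vartheta)$. Hence

$$
0\le F_r(u)\le\min\{1,(r^2u)^{-1}\}\qquad(0\le u\le1).
$$

There are three kinds of layer.

- If $t=t_1$, then $|P_x(\mu_1/t)|\le\min\{1,(C\tau_n/\mu_1)^J\}$.
- In any other low layer, $\mu_1/t\ge1/24$ and $\tau_n/t\ge\log^{-3}n$. Hence $|P_x(\mu_1/t)|\le C(\log n)^{-2J}\le C(\tau_n/t)^{2J/3}$.
- In a high layer, $|1-\mu_1/\check\mu|\le C\sqrt{M/t}$ and $\tau_n/t\ge(M/t)^3$. Hence $|P_x(\mu_1/t)|\le C(\tau_n/t)^{J/6}$.

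Since $J/6\ge\gamma+1$, every case gives

$$
|P_x(\mu_1/t)|\le C\min\{1,(\tau_n/\mu_1)^{\gamma+1}\}.
$$

Split the range of $\mu_1$ dyadically and use Lemma A.1(d). The total approximation error in (1) is at most $C\tau_n^\gamma$.

**Step 2: low layers.** The Chebyshev recurrence shows that the absolute coefficients of $T_r(1-2u)$ sum to at most $7^r$. Thus $\bar c\le7^{Jr}$ and $k\le Jr$. If $c_0\le1/(8J)$, then $N_t\ge N\log n/n\ge1$. The constants in this step do not depend on $c_0$.

By Lemma 5.1, the bias of each monomial is at most

$$
C^rm_t\sum_{|i|>C_2r}2^{-\beta|i|}\le C^rm_t\,2^{-\beta C_2r/2}(1-2^{-\beta/2})^{-Jr}\le m_te^{-r},
$$

once the integer $C_2$ is large enough.

There are at most $2^{C_2r+2Jr}$ retained pairs $(i,I)$. By (3), each has norm at most $C^r2^{DC_2r/2}(m_tt^{d/\beta})^{1/2}$. Summing over monomials and low layers bounds the total error by

$$
Cre^{-r}(M\log n)^\gamma+e^{C_3r}(M\log n)^{(\gamma+d/\beta)/2}.
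$$

The first term is $o(\tau_n^\gamma)$ for every fixed $c_0>0$. The second is $o(\tau_n^\gamma)$ for small $c_0$, because $d/\beta>\gamma$. Since $j_*-j(M)\gtrsim\log n$, a small $c_0$ also ensures that every level used is available. Fix such a $c_0$.

**Step 3: one high layer.** Now $k\le J$, $\bar c\le C$ and $N\asymp n$. Indices excluded by the cap $j_*$ contribute at most $Cm_t\rho_n/t$.

Every other excluded index has $\Lambda_I>1$ for some $I$, while every retained index has $\Lambda_I\le1$ for all $I$. By Lemma 5.1, the error attributable to a set $I$ is at most

$$
Cm_t\sum_{i\in\mathbb N_0^k}2^{-\beta|i|}\min\{1,\Lambda_I(i)^{1/2}\}. \tag{4}
$$

Coordinates outside $I$ contribute a constant factor. Put

$$
l=|I|,\qquad b=2\beta+D-d/l,\qquad \theta_l=\beta/b,\qquad \Gamma=G_tN_t^l .
$$

We show that the error attributable to $I$ is at most $Cm_t\Gamma^{-\theta_l}$.

*Case $b>2\beta$.* Group the indices by $u=|i_I|$ and $v=\max i_I-\lceil u/l\rceil\ge0$. Every coordinate lies within $l(v+1)$ of the maximum, so a group has at most $C(v+1)^l$ members. Within it, $\Lambda_I\le\Gamma^{-1}2^{-dv}2^{bu}$.

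For any $y>0$, summing two geometric series gives

$$
\sum_{u\in\mathbb Z}2^{-\beta u}\min\{1,(y2^{bu})^{1/2}\}\le Cy^{\beta/b}.
$$

Apply this with $y=\Gamma^{-1}2^{-dv}$. The sum over $v$ converges, which proves the claim.

*Case $b=2\beta$.* Here $p=0$ and $I=\{s\}$, and (4) would lose a logarithm. We bound its two parts directly. Since $\Lambda_I=2^{2\beta i_s}/\Gamma$, the indices with $\Lambda_I>1$ contribute at most $Cm_t\Gamma^{-1/2}$ to the bias.

Every $\Lambda_{I'}$ is nondecreasing in each coordinate, so $\mathcal K$ is closed under lowering coordinates. With the other coordinates fixed, the sum of $\xi_{s,i_s}$ over retained $i_s$ therefore telescopes to one centered local polynomial divided by $t$. Lemma A.1(b), with $p=0$, bounds the corresponding sum of the $Z_{i,I}$ in norm by

$$
C\Big(\frac{m_t}{Nt}\Big)^{1/2}\prod_{s'\ne s}2^{-\beta i_{s'}}=Cm_t\Gamma^{-1/2}\prod_{s'\ne s}2^{-\beta i_{s'}} .
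$$

Summing over the other coordinates proves the claim.

Because $\theta_l\le1/2$, the bound $m_t\Gamma^{-\theta_l}$ increases with $m_t$. The error in the layer is therefore at most

$$
C\sum_{l\le J}B_l(t)+C\rho_nt^{\gamma-1},\qquad
B_l(t)=t^\gamma\big\{t^{\gamma-d/\beta}(nt^{1+D/\beta})^l\big\}^{-\theta_l}.
$$

**Step 4: summing the high layers.** At $t=1$ we have $B_l(1)=n^{-l\theta_l}$, where

$$
\frac1{l\theta_l}=\frac1\beta\Big\{\frac{2\beta+p}{l}+\frac{d(l-1)}{l^2}\Big\}.
$$

The values $l=1,2$ give the two terms of $\delta_n$, and the right side decreases for $l\ge2$. Thus $B_l(1)\le\delta_n$.

At $t_0=n^{-\beta/(\beta+D)}$, we have $B_l(t_0)=t_0^{\gamma+\theta_l(d/\beta-\gamma)}$. Put $\alpha=\frac12\min_{l\le J}\theta_l(d/\beta-\gamma)>0$. Since $t_0/\tau_n$ is a power of $\log n$, it follows that $B_l(t_0)\le\tau_n^\gamma t_0^\alpha$.

For fixed $n$, the function $B_l(t)t^{-\alpha}$ is a constant times a power of $t$, and so is monotone. Hence

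$$
B_l(t)\le C(\delta_n+\tau_n^\gamma)\,t^\alpha\qquad(t_0\le t\le24).
$$

These bounds are summable over the dyadic layers.

The terms $\rho_nt^{\gamma-1}$ sum to $O(\rho_n)$ if $\gamma>1$. If $\gamma\le1$, they sum to at most $C\rho_nM^{\gamma-1}\log n=o(\tau_n^\gamma)$, because $\rho_n/M$ is polynomially small.

Combining the four steps gives, for every cutoff $\bar t\le24$,

$$
\Big\|\sum_{t\le\bar t}\sum_k\hat U_{t,k}-\int_{\{t(x)\le\bar t\}}q\,d\nu\Big\|'\lesssim\tau_n^\gamma+\bar t^{\,\alpha}\delta_n+\rho_n . \tag{5}
$$

Taking $\bar t=24$ proves the upper bounds for $\gamma<d/\beta$.

**Step 5: the remaining exponents.** If $\gamma=d/\beta>1$, then $\gamma^\star<d/\beta$ and $\mathcal P(\beta,\gamma,L)\subset\mathcal P(\beta,\gamma^\star,L)$. The estimator for $\gamma^\star$ gives the result.

Suppose $\gamma>d/\beta$, and let $\mu_1(x)<t\le1$. By (A3), $\mu_1\le2Lt$ on the covariate neighborhood of $x$ of radius $t^{1/\beta}$. This neighborhood has probability at least $t^{d/\beta}/L$. Condition (A4) gives $t^{d/\beta}\le L^2(2Lt)^\gamma$, which forces $t\ge c$. Thus $\mu_1(\cdot,a)\ge c$.

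On $\mathcal E$, only boundedly many layers are then nonempty, and all have $t\asymp1$. Choose the constant $J$ large enough that $\tau_n^{J/6}\le\delta_n$. Steps 1 and 3, with $m_t\le1$, bound the error by

$$
C\Big(\tau_n^{J/6}+\sum_{l\le J}n^{-l\theta_l}+\rho_n\Big)\lesssim\delta_n+\rho_n .
$$

Finally, if $d<2\beta$, then $\rho_n=o(\delta_n)$. If $d\ge2\beta$ and $\gamma<1+\beta/D$, then $\gamma<d/\beta$ and $\rho_n=o(\tau_n^\gamma)$. This proves the last assertion. ∎

### A.6 Proof of Corollary 5.3

(a) By inclusion of the classes, we may take $\gamma=\gamma^\star$. Then $\delta_n\asymp n^{-1/2}$, while both $\tau_n^\gamma$ and $\rho_n$ are $o(n^{-1/2})$. Put $s_n=\max\{\varepsilon_n^{1/2},1/\log n\}$ and split the sample into halves.

On the first half, compute the multilevel estimator using only the layers in $\mathcal L=\{x:t(x)\le s_n\}$. On $\mathcal E$, we have $\mathbb P(X\in\mathcal L)\le Ls_n^\gamma\to0$. The set $\mathcal L$ is independent of the observations defining $\nu$. Together with (5), this shows that the estimator has error $o_{\mathbb P}(n^{-1/2})$ for $\int_{\mathcal L}q\,d\mathbb P$.

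Fit the three nuisance estimators on the same half. Outside $\mathcal L$ we have $\mu_1\ge s_n/24$. Clip $\hat\mu_1$ to $[s_n/24,1]$ and $\hat\pi$ to $[1/L,1]$; neither operation increases the error there. Let $\hat q$ be $\hat\mu_2/\hat\mu_1$ clipped to $[0,1]$. On the second half, average $\mathbf 1_{\mathcal L^c}\hat\Psi$, where

$$
\hat\Psi=\hat q+\frac{\mathbf 1\{A=a\}(Y_2-\hat qY_1)}{\hat\pi\hat\mu_1}.
$$

The conditional bias of this average for $\int_{\mathcal L^c}q\,d\mathbb P$ is

$$
\int_{\mathcal L^c}(q-\hat q)\Big(\frac{\pi\mu_1}{\hat\pi\hat\mu_1}-1\Big)d\mathbb P
=O_{\mathbb P}(s_n^{-2}\varepsilon_n^2n^{-1/2})=o_{\mathbb P}(n^{-1/2}).
$$

With $\Psi=\phi_a+\psi_a$, we also have

$$
\|\mathbf 1_{\mathcal L^c}\hat\Psi-\Psi\|_{L^2}\le O_{\mathbb P}(s_n^{-2}n^{-1/4})+\|\mathbf 1\{\mu_1\le s_n\}\Psi\|_{L^2}=o_{\mathbb P}(1),
$$

because $\Psi\in L^2$ when $\gamma>1$.

By conditional Chebyshev, the sum of the two estimators equals $\psi_a$ plus the second-half average of $\phi_a$, up to $o_{\mathbb P}(n^{-1/2})$. Exchanging the halves and averaging proves (a).

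(b) The variance bound was given in Section 4.1. On $\mathcal P_0$, the functions $\pi$ and $\mu_2$ are known. By Lemma A.1(a,b), a local polynomial estimates $\mu_1$ in $L^2$ at rate $n^{-\beta/(2\beta+d)}$, which is $o(n^{-1/4})$ because $d<2\beta$.

Finally, $\gamma<\gamma^\star<d/\beta$ implies $\sqrt n\,\tau_n^\gamma\to\infty$. The second assertion of Theorem 4.1 completes the proof. ∎
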